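\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{The Sample Complexity of $k$-Selection from Adversarial Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that selection from adversarial comparisons needs only linearly many comparisons. There are $n$ items with unknown real values. A comparison is correct if the two values differ by more than one, and is otherwise decided by an adaptive adversary. The learner wants an item whose value is close to the $k$-th largest value. For general $k$, the best previous algorithm with constant error uses $O(n\log n)$ comparisons (Trevisan, SODA 2024), and it was left open whether $O(n)$ suffice. We give an algorithm that, for every $k$ and every constant $c$, uses $O(n)$ comparisons and has error at most $3$ with probability at least $1-n^{-c}$. We also prove that the constant $3$ is optimal: for $c>1$ and every $k$, any smaller error requires $\Omega(n\log n/\log\log n)$ comparisons. A second algorithm attains the smallest possible error, $2$, and matches this lower bound up to a loglog factor. Finally, we find the whole set of the best $k$ items, up to constant error, with $O(n)$ comparisons.
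\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
A judge who compares two items is usually right when they are far apart and unreliable when they are close. The \textit{adversarial comparison} model of \citet{AFHN} describes this situation without any assumption on the close cases. It is motivated by just noticeable differences in psychophysics and by sports tournaments, and it also describes the pairwise tests used in density estimation \citep{AFJOS}.

With exact comparisons, the $k$-th best of $n$ items can be found with $O(n)$ comparisons \citep{BFPRT}. Neither standard method survives an adversary. Quick Select has small error, but if the values are all close, the adversary can make each pivot lose all of its comparisons, and the cost becomes quadratic. Median-of-medians draws conclusions from long chains of comparisons, and each link can add to the error. In fact, no deterministic algorithm has both linear cost and constant error \citep{AFHN}. Randomized algorithms with both properties were known for the best item, but not for the median.

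Our starting point is the work of \citet{RLS} on best-$k$ selection under \textit{stochastic} noise. Their tournament runs a cheap selection routine on small groups and removes a constant fraction of the items in each round. The routine may fail in many groups, because only the groups that contain certain critical items matter. Their routine itself splits the items into three piles, and the items of the middle pile are interchangeable. We carry both ideas over to adversarial comparisons. The main obstacle is that their errors are made summable over the rounds by repeating comparisons, whereas repeating an adversarial comparison gains nothing.

\subsection{Problem Formulation and Notations}
The items are $[n]=\{1,\dots,n\}$. We make the following assumptions, which form the adaptive model of \citet{AFHN} and \citet{AFJOS}.

A1) Fixed values. Each item $i$ has an unknown value $v_i\in\mathbb{R}$, fixed before the learner starts. Values may coincide.

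A2) Threshold. Every comparison has one winner, which is said to \textit{beat} the other item. If $v_i>v_j+1$, then $i$ beats $j$.

A3) Adaptive adversary. If $|v_i-v_j|\le 1$, an adversary picks the winner. It knows the values, the algorithm and the entire past, but not the learner's future random choices.

For a set $R$ of items, let $v(R,k)$ be the $k$-th largest value in $R$, counted with multiplicity. We write $v^*:=v([n],k)$.

\begin{definition}[Error]
An item $i$ has error at most $\tau$ if $|v_i-v^*|\le\tau$.\footnote{This is equivalent to Definition~4.1 of \citet{AFHN}, with ranks counted from the top.} A set $U$ of $k$ items has error at most $\tau$ if $v_i\ge v_j-\tau$ for all $i\in U$ and $j\notin U$.
\end{definition}

\begin{problem}[Rank-$k$ item selection]\label{P1}
Given $n$, $k\in[n]$, $\tau$ and $\delta$, return an item that has error at most $\tau$ with probability at least $1-\delta$, for all values and all adversaries.
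\end{problem}

\begin{problem}[Best-$k$ items selection]\label{P2}
Under the same requirements, return a set of $k$ items that has error at most $\tau$.
\end{problem}

The sample complexity of an algorithm is its number of comparisons. The \textit{mirror} of a procedure is the same procedure run with all outcomes reversed. This amounts to negating the values, and it turns rank $k$ in a set $R$ into rank $|R|+1-k$. A \textit{round robin} on a set compares every pair once and lists the items by decreasing number of wins, with ties broken arbitrarily.

\subsection{Main Contributions}
For rank-$k$ item selection, take $\delta=n^{-c}$ with a constant $c>1$. We first prove that any error $\tau<3$ requires $\Omega(n\log n/\log\log n)$ comparisons (Theorem~\ref{T:LB}). Our main result is an algorithm with error $3$ and sample complexity $O(n)$ (Theorem~\ref{T:GTS}). Hence, for every $k$, \textit{linear sample complexity is possible if and only if $\tau\ge3$}. We then give an algorithm with error $2$ and sample complexity $O(n\log(n/\delta))$ for any $\delta$ (Theorem~\ref{T:CPS}), so the lower bound is tight up to a loglog factor for $2\le\tau<3$.

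For best-$k$ items selection, we give an algorithm with error $7$, confidence $1-n^{-c}$ and sample complexity $O(n)$ (Theorem~\ref{T:SQS}). All three upper bounds on the number of comparisons hold in every execution.

\section{Related Works}
\citet{AFHN} showed that a round robin sorts with error $2$, and that $O(n^{3/2})$ comparisons suffice for the same guarantee. To our knowledge, this was also the best bound for finding a median with error $2$. They proved that deterministic selection with any constant error needs $n^{1+\Omega(1)}$ comparisons. For $k=1$, they gave a randomized algorithm with error $3$, confidence $1-n^{-c}$ and $O(n)$ comparisons. It saves a random sample in every round of a tournament, so that either the best item survives or an item close to it is sampled. We use the same dichotomy. For general $k$, however, a single item removed on the wrong side shifts the rank, so linearly many items must be protected at once.

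\citet{AFJOS} found the best item with error $2$ using $O(n\log\delta^{-1})$ comparisons, and showed that error below $2$ forces a constant failure probability. Theorem~\ref{T:LB} shows that their sample complexity is optimal up to a loglog factor at $\delta=n^{-2}$.

The closest work is that of \citet{Trevisan}, who gave randomized algorithms with error $4$ that succeed with high probability. They use $O(n\log^2n)$ comparisons for sorting and $O(n\log n)$ for selection, and the logarithmic gaps to the trivial lower bounds were left open. Theorem~\ref{T:GTS} closes the gap for selection and also lowers the error.

When the errors are independent and random, confidence can be gained by repetition. Selection in such models is studied by \citet{FRPU}, \citet{RLS} and \citet{GR}, among others. Their guarantees do not apply under A3. Besides the two ideas of \citet{RLS} described above, we use sample quantiles placed slightly to one side of the target, as in \citet{FR}.

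\section{Rank-$k$ Item Selection}
\subsection{Lower Bound}
We begin by showing that a linear algorithm cannot have error below $3$. The adversary is a randomized relative of the one used by \citet{AFHN} against deterministic algorithms. It usually lets the item with fewer previous comparisons win. Then most items cannot be reached from the output by a chain of at most two wins, and a change of measure shows that any of them could have been better than the output by $3$.

\begin{theorem}[Lower bound for error below three]\label{T:LB}
Fix $c>1$ and $\tau<3$. For all sufficiently large $n$ and all $k\in[n]$, every algorithm for Problem~\ref{P1} with $\delta=n^{-c}$ makes $\Omega(n\log n/\log\log n)$ comparisons in expectation for some values and some adversary.
\end{theorem}

All proofs are in the supplementary material below.

\subsection{Upper Bound and the Algorithm}
The algorithm is built in two steps. Step one removes a tenth of the items at linear cost, and it is safe when few values lie near the target. Step two repeats this removal and repairs, at the very end, the rounds in which it was unsafe.

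Fix a positive integer $c$ and set
\[
\eta:=n^{-1/10},\qquad s:=\lceil n^{2/5}\rceil,\qquad g:=4\lceil n^{1/20}\rceil,\qquad r:=250(c+3).
\]
Hidden constants may depend on $c$. Whenever these parameters are used, we assume that $n$ exceeds a constant depending on $c$. For smaller $n$, a round robin solves both problems with error $2$ (Lemma~\ref{L:RR}).

\subsubsection{Step One: Group-Skim}
The routine Consistent-Select, CS$(S,q)$, runs the deterministic algorithm of \citet{BFPRT} to find the best $q$ items of $S$. It records each outcome as an arc from winner to loser. If a requested pair is already joined by a directed path, CS answers according to that path and makes no comparison. In general CS can have large error, but it never errs across a gap in the values.

\begin{lemma}[Theoretical Performance of CS]\label{L:CS}
CS$(S,q)$ always returns $q$ items after $O(|S|)$ comparisons. Suppose that $S$ is partitioned into $H$ and $L$, that $|H|\ge q$, and that $v_i>v_j+1$ for all $i\in H$ and $j\in L$. Then all returned items are in $H$.
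\end{lemma}

If a band of values of width one holds only a small fraction of the items, then a small random group is likely to miss the band, and so it has a gap. Group-Skim takes a vote over a constant number of random groupings.

\begin{algorithm}[ht]
\caption{Group-Skim$(R)$ (GS)}
\begin{algorithmic}[1]
\FOR{$r$ independent repetitions}
\STATE Permute $R$ uniformly at random and form $\lfloor |R|/g\rfloor$ consecutive groups of size $g$;
\STATE For each group $S$, give one mark to each item of CS$(S,g/4)$;
\ENDFOR
\STATE \textbf{return} the $\lceil |R|/10\rceil$ items with the most marks;
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Theoretical Performance of GS]\label{L:GS}
Let $m=|R|\ge n^{2/5}$. GS$(R)$ makes $O(m)$ comparisons. Let $(H,M,L)$ be a partition of $R$, fixed before the call, such that $|H|\ge m/3$, $|M|\le4\eta m$, and $v_i>v_j+1$ for all $i\in H$ and $j\in L$. With probability at least $1-n^{-c-1}$, no returned item is in $L$.
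\end{lemma}

\subsubsection{Step Two: Guarded-Tournament-Selection}
Suppose that the target rank is in the lower half of the remaining items. We remove the output of GS and decrease the rank accordingly. This can only increase the target value. If few items lie within one above the target, Lemma~\ref{L:GS} shows that the target does not change. Otherwise, a sample quantile slightly above the target lies within one of it. We call this quantile the \textit{guard} of the round. In both cases, the minimum of the guard and the new target is within one of the old target. When the target is in the upper half, we use the mirror and a maximum.

Nesting these minima and maxima over all rounds gives a formula whose value is still within one of $v^*$. Evaluating it one comparison at a time could lose another unit in every round. We avoid this by evaluating the whole formula on a single round robin.

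A \textit{rank formula} on a set $Z$ is a function $\mathbb{R}^Z\to\mathbb{R}$ built from the coordinates by repeatedly taking an order statistic of a finite list. Minimum and maximum are special cases. Part (i) of the next lemma is Theorem~3.1 of \citet{AFHN}. Part (ii) uses the argument behind the zero-one principle \citep{Knuth}.

\begin{lemma}[Theoretical Performance of a round robin]\label{L:RR}
After a round robin on $Z$, let $w_i$ be the position of item $i$ counted from the end of the list. (i) If $v_i>v_j+2$, then $w_i>w_j$. (ii) For every rank formula $F$ on $Z$, the item $o$ with $w_o=F(w)$ satisfies $|v_o-F(v)|\le2$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Guarded-Tournament-Selection$([n],k)$ (GTS)}
\begin{algorithmic}[1]
\STATE $t\gets1$, $R_1\gets[n]$, $k_1\gets k$;
\WHILE{$m_t:=|R_t|>s$}
\STATE Draw a list $P_t$ of $s$ independent uniform items of $R_t$;
\STATE $h_t\gets\lfloor s(\max\{k_t,m_t+1-k_t\}/m_t-2\eta)\rfloor$;
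\IF{$k_t\ge(m_t+1)/2$}
\STATE Call round $t$ \textit{upper}; $D\gets$ GS$(R_t)$; $k_{t+1}\gets k_t-|D|$;
\ELSE
\STATE Call round $t$ \textit{lower}; $D\gets$ the mirror of GS$(R_t)$; $k_{t+1}\gets k_t$;
\ENDIF
\STATE $R_{t+1}\gets R_t\setminus D$; $t\gets t+1$;
\ENDWHILE
\STATE $T\gets t$; run a round robin on $Z:=R_T\cup P_1\cup\dots\cup P_{T-1}$, and use its order below;
\STATE $o\gets$ the $k_T$-th item of $R_T$;
\FOR{$t=T-1,\dots,1$}
\STATE If round $t$ is upper, $o\gets$ the later of $o$ and the $h_t$-th entry of $P_t$;
\STATE If round $t$ is lower, $o\gets$ the earlier of $o$ and the $h_t$-th entry of $P_t$ from the end;
\ENDFOR
\STATE \textbf{return} $o$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theoretical Performance of GTS]\label{T:GTS}
For every $k\in[n]$, GTS makes $O(n)$ comparisons, and with probability at least $1-n^{-c}$ it returns an item with error at most $3$.
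\end{theorem}

\textbf{Remark.} i) The sample complexity is optimal up to a constant factor, as $\Omega(n)$ comparisons are needed even when all outcomes are correct. By Theorem~\ref{T:LB}, the error is optimal among linear algorithms when $c>1$. ii) Some condition on $\delta$ is necessary in Theorem~\ref{T:LB}, because the algorithm of \citet{AFJOS} for $k=1$ is linear at constant $\delta$.

\subsection{Algorithm for Error Two}
With a logarithmic number of comparisons per item, we can afford logarithmically many pivots per round. Certified-Pivot-Selection draws them from a set $Z$ that contains no item that is too low. If a pivot loses often, it is not too high either, and we return it. Otherwise there are two cases. If many items of $Z$ have value at most $v^*+1$, then so does some pivot, and that pivot removes all items that are too high. If few do, then an item that wins often inside $Z$ must be above the target, and it can be removed safely.

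\begin{algorithm}[ht]
\caption{Certified-Pivot-Selection$([n],k,\delta)$ (CPS)}
\begin{algorithmic}[1]
\STATE $\ell\gets4\lceil8\ln(n^2/\delta)\rceil$; $R\gets[n]$;
\WHILE{$m:=|R|\ge10\ell$}
\STATE If $k<(m+1)/2$, carry out this round in the mirror;
\STATE Form $\lfloor m/\ell\rfloor$ random disjoint groups of size $\ell$ in $R$, and run a round robin in each;
\STATE $Z\gets$ the union of the first $\ell/4$ items of each group;
\STATE Form $\lfloor |Z|/\ell\rfloor$ random disjoint groups of size $\ell$ in $Z$, and run a round robin in each;
\STATE $D\gets$ the union of the first $\ell/2$ items of each of these groups;
\STATE Draw $\ell$ independent uniform pivots from $Z$, and compare each with all other items of $R$;
\STATE For each pivot $p$, $W_p\gets\{p\}\cup\{i\in R: i\text{ beat }p\}$;
\STATE If $|W_p|\ge k$ for some pivot $p$, \textbf{return} $p$;
\STATE $E\gets\emptyset$; add the sets $W_p$ to $E$, largest first, until $|E|\ge m/20$ or none is left;
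\STATE If $|E|<m/20$, $E\gets E\cup D$;
\STATE $R\gets R\setminus E$; $k\gets k-|E|$;
\ENDWHILE
\STATE \textbf{return} the $k$-th item of a round robin on $R$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theoretical Performance of CPS]\label{T:CPS}
For every $k\in[n]$ and $\delta\in(0,1/2)$, CPS makes $O(n\log(n/\delta))$ comparisons, and with probability at least $1-\delta$ it returns an item with error at most $2$.
\end{theorem}

\section{Best-$k$ Items Selection}
Knowing an item close to $v^*$ does not solve Problem~\ref{P2}, because that item may lose to everything when it is used as a pivot. We therefore turn to the three piles of \citet{RLS}, now bounded by two pivots that are adjacent in the round robin of a sample. The pivots are located by an up-and-down walk, in the manner of \citet{DM}, which prevents either outer pile from holding almost all items. If the middle pile is large, there are two cases. Either the pivots are close, and any split of the pile is acceptable, or a band between them is nearly empty, and GS splits the pile correctly. The algorithm need not know which case holds.

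\begin{algorithm}[ht]
\caption{Staircase-Quick-Select$([n],k)$ (SQS)}
\begin{algorithmic}[1]
\STATE $R\gets[n]$; $U\gets\emptyset$;
\WHILE{$m:=|R|>\sqrt n$}
\STATE Run a round robin on a uniform $s$-subset of $R$; name its items $p_1,\dots,p_s$ from last to first;
\STATE Let $p_0$ and $p_{s+1}$ be virtual items of values $-\infty$ and $+\infty$; $a\gets0$;
\FOR{each unsampled item $i\in R$}
\STATE Compare $i$ with $p_a$; increase $a$ by one if $i$ wins, and decrease it by one otherwise;
\STATE Label $i$ with the smaller of the old and new values of $a$;
\ENDFOR
\STATE $\theta\gets$ a label that is a median of all labels;
\STATE $S_{up}\gets\{p_{\theta+1},\dots,p_s\}$ and the items that beat one of these in the walk;
\STATE $S_{down}\gets\{p_1,\dots,p_\theta\}$ and the items that lost to one of these in the walk; $S_{mid}\gets\emptyset$;
\FOR{each other item $i\in R$}
\STATE Compare $i$ with $p_\theta$ and $p_{\theta+1}$, reusing its outcome from the walk if there is one;
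\STATE Put $i$ in $S_{up}$ if it beat $p_{\theta+1}$, else in $S_{down}$ if it lost to $p_\theta$, else in $S_{mid}$;
\ENDFOR
\STATE Form the list of piles $(S_{up},S_{mid},S_{down})$;
\IF{$|S_{mid}|>0.9m$}
\STATE If $\theta\le s/2$, replace $S_{mid}$ by $(D,S_{mid}\setminus D)$, where $D=$ GS$(S_{mid})$;
\STATE Otherwise, replace it by $(S_{mid}\setminus D,D)$, where $D$ is given by the mirror of GS$(S_{mid})$;
\ENDIF
\STATE $R\gets$ the pile containing position $k$ when the piles are concatenated;
\STATE Add all earlier piles to $U$, and subtract their total size from $k$;
\ENDWHILE
\STATE \textbf{return} $U$ together with the first $k$ items of a round robin on $R$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theoretical Performance of SQS]\label{T:SQS}
For every $k\in[n]$, SQS makes $O(n)$ comparisons, and with probability at least $1-n^{-c}$ it returns a set of $k$ items with error at most $7$.
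\end{theorem}

\section{Conclusion}
An item of any given rank can be selected from adversarial comparisons with $O(n)$ comparisons and error $3$. At confidence $1-n^{-c}$ with $c>1$, no linear algorithm has smaller error. The best $k$ items can also be selected with linear cost and constant error. Two finer questions remain open: the loglog factor between Theorems~\ref{T:LB} and~\ref{T:CPS}, and the smallest constant that can replace $7$ in Theorem~\ref{T:SQS}. The results are asymptotic, and we have not tried to reduce the hidden constants.

\clearpage
\appendix
\noindent{\huge Supplementary Material}

\section{Proofs}
We use two published results. First, the best $q$ elements of a totally ordered set of size $m$ can be found deterministically with $O(m)$ exact comparisons \citep{BFPRT}. Second, suppose that $\ell$ items are drawn uniformly, with or without replacement, from a set in which a fraction $p$ has some property. Then the fraction of draws with the property is at least $p+x$ with probability at most $e^{-2\ell x^2}$, and the same bound holds for being at most $p-x$ \citep{Hoeffding}.

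We also use repeatedly that if $i$ beats $j$, then $v_i\ge v_j-1$.

\subsection{Proof of Theorem~\ref{T:LB}}
\begin{proof}
\textbf{Step 1} reduces to $k=1$. By taking the mirror, assume $k\le(n+1)/2$, and let $N:=n-k+1\ge n/2$. Give $k-1$ items the value $10$, and answer their mutual comparisons in a fixed way. The other $N$ items will have values in $[0,3]$, so $v^*$ is the largest of these. An output of value $10$ is wrong, and we replace it by an arbitrary one of the $N$ items. From now on we consider only these items. Our adversaries answer a repeated comparison as before, so we may assume that no pair is compared twice. By averaging, the guarantees of the algorithm also hold for random values and randomized adversaries.

Let $C$ be the least positive integer such that the expected number of comparisons is at most $CN$ for all values in $[0,3]$ and all adversaries. It suffices to show that $C=\Omega(\log n/\log\log n)$, so we may assume $C\le N^{1/4}$. Set
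\[
d:=16C,\qquad \mu:=\frac1{144C^2}.
\]

\textbf{Step 2} defines a null instance. All $N$ values equal $1$. In each comparison, the \textit{favorite} is the item that has taken part in fewer comparisons so far, with ties broken by index. The favorite wins with probability $1-\mu$, using a fresh coin. The other outcome is an \textit{upset}. Write $\mathbb{P}_0$ and $\mathbb{E}_0$ for this instance. Let $Q$ be the number of comparisons and $Y$ the number of upsets. Then $\mathbb{E}_0Q\le CN$ and $\mathbb{E}_0Y=\mu\mathbb{E}_0Q\le\mu CN$.

Call an item \textit{busy} if it takes part in more than $d$ comparisons in the whole run. Let $o$ be the output. Let $B$ be the set of items $b\ne o$ such that $b$ is not busy, $o$ did not beat $b$, and no item beaten by $o$ beat $b$. We claim that
\begin{equation}\label{E:B}
\mathbb{E}_0|B|\ge N/2.
\end{equation}

There are at most $2Q/d$ busy items, which is at most $N/8$ in expectation.

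Suppose that $o$ is the favorite in $f$ comparisons. In the $i$-th of them, $o$ has at least $i-1$ previous comparisons, and hence so has its opponent. That opponent therefore takes part in at least $i$ comparisons. The opponents are distinct, so $2Q\ge\sum_{i\le f}i\ge f^2/2$. Thus $o$ beats at most $2\sqrt Q+Y$ items.

If an item $z$ is the favorite against an item that is not busy, then both have fewer than $d$ previous comparisons. So $z$ beats at most $d$ non-busy items as the favorite. The number of non-busy items outside $B$ is therefore at most $1+(d+1)(2\sqrt Q+Y)+Y$. By Jensen's inequality and $d+2\le18C$, its expectation is at most
\[
1+18C\big(2\sqrt{CN}+\mu CN\big)\le1+36N^{7/8}+N/8\le3N/8
\]
for large $N$. This proves \eqref{E:B}.

\textbf{Step 3} defines a planted instance $\mathbb{P}_{o,b}$ for each ordered pair of distinct items $(o,b)$. Set $v_o=0$ and $v_b=3$. Every other item $z$ independently has value $2$ with probability $\mu$, and value $1$ otherwise. Comparisons are answered as follows.
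\begin{itemize}
\item Two items other than $o$ and $b$: use the null rule.
\item $b$ against $o$: $b$ wins.
\item $b$ against $z$: use the null rule if $v_z=2$. If $v_z=1$, then $b$ wins.
\item $o$ against $z$: let $p\in\{\mu,1-\mu\}$ be the probability that $o$ wins under the null rule. If $v_z=2$, then $z$ wins. If $v_z=1$, then $o$ wins with probability $p/(1-\mu)$.
\end{itemize}
These rules obey A2. The output $o$ has error $3>\tau$ in this instance.

\textbf{Step 4} compares the two instances. Fix the random seed of the algorithm, and a complete transcript $\sigma$ whose output is $o$ and whose set $B$ contains $b$. We claim that
\begin{equation}\label{E:LR}
\mathbb{P}_{o,b}\{\sigma\}\ge\mu^d\,\mathbb{P}_0\{\sigma\}.
\end{equation}
The favorite in each comparison is determined by $\sigma$. Given the values, both probabilities are products with one factor per comparison. Comparisons that involve neither $o$ nor $b$ contribute equal factors. A comparison of $o$ with $b$, if there is one, was won by $b$ and has planted factor $1$.

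For $z\notin\{o,b\}$, let $\lambda_z$ be the product of the null factors of its comparisons with $o$ and $b$, where a missing comparison has factor $1$. Let $\lambda'_z$ be the corresponding planted product, averaged over $v_z$. The values are independent, so it suffices to show that $\prod_z\lambda'_z\ge\mu^d\prod_z\lambda_z$.

Case 1: $z$ did not beat $b$. For either value of $v_z$, the planted factor for $b$ is at least the null factor. The planted factor for $o$ averages to exactly the null factor, since $(1-\mu)\cdot p/(1-\mu)=p$. Hence $\lambda'_z\ge\lambda_z$.

Case 2: $z$ beat $b$. As $b\in B$, item $o$ did not beat $z$. When $v_z=2$, the planted factor for $o$ is $1$ and the planted factor for $b$ equals the null factor. Hence $\lambda'_z\ge\mu\lambda_z$.

Since $b$ is not busy, Case 2 occurs at most $d$ times, and \eqref{E:LR} follows.

\textbf{Step 5} concludes. Sum \eqref{E:LR} over transcripts, and average over seeds and pairs $(o,b)$. With \eqref{E:B}, this gives
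\[
n^{-c}\ge\frac1{N(N-1)}\sum_{o\ne b}\mathbb{P}_{o,b}\{\text{the output is }o\}\ge\frac{\mu^d\,\mathbb{E}_0|B|}{N(N-1)}\ge\frac{\mu^d}{2n}.
\]
Taking logarithms, $32C\ln(12C)\ge(c-1)\ln n-\ln2$. Therefore $C=\Omega(\log n/\log\log n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{L:CS}}
\begin{proof}
An arc is added only between two items that no directed path joins, so the recorded digraph stays acyclic. At any time, all answers given so far agree with every topological order of this digraph. The run so far is thus part of a run of the exact algorithm on a total order. It follows that CS stops after $O(|S|)$ requests, and that it returns the first $q$ items of every topological order of the final digraph.

Under the additional hypothesis, no arc goes from $L$ to $H$. Some topological order then lists all of $H$ before $L$, and its first $q$ items are in $H$.
\end{proof}

\subsection{Proof of Lemma~\ref{L:GS}}
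\begin{proof}
By Lemma~\ref{L:CS}, each of the $r=O(1)$ repetitions makes $O(m)$ comparisons.

Each repetition gives at least $(m-g)/4\ge m/5$ marks. If fewer than $m/10$ items had at least $r/10$ marks, the total number of marks would be less than $(m/10)r+m(r/10)=rm/5$, a contradiction. So every returned item has at least $r/10=25(c+3)$ marks.

Fix $j\in L$. Call a repetition \textit{bad} for $j$ if $j$ lies in a group that contains an item of $M$ or fewer than $g/4$ items of $H$. By Lemma~\ref{L:CS}, item $j$ can be marked only in a bad repetition. Given that $j$ lies in a group, the other $g-1$ members form a uniform subset of $R\setminus\{j\}$, a set in which $H$ has density at least $1/3$. By the union bound and Hoeffding's inequality, a repetition is bad with probability at most
\[
\frac{(g-1)|M|}{m-1}+e^{-\Omega(g)}\le4g\eta+e^{-\Omega(g)}=O(n^{-1/20})\le n^{-1/25}.
\]
Whether a repetition is bad depends only on its permutation, and not on the adversary. These events are therefore independent, and $j$ is returned with probability at most $2^r n^{-(c+3)}$. A union bound over $j$ gives $2^rn^{-c-2}\le n^{-c-1}$.
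\end{proof}

\subsection{Proof of Lemma~\ref{L:RR}}
\begin{proof}
(i) Let $v_i>v_j+2$. Every item beaten by $j$ has value at most $v_j+1<v_i-1$, so it is also beaten by $i$. In addition, $i$ beats $j$. Thus $i$ has more wins than $j$.

(ii) An order statistic equals one of its arguments, is nondecreasing in each argument, and commutes with every nondecreasing map applied to all arguments. By induction, $F$ has the same three properties. In particular, $o$ is well defined. For a position $a$, put
\[
\phi(a):=\min\{v_i:w_i\ge a\},\qquad\psi(a):=\max\{v_i:w_i\le a\}.
\]
Both maps are nondecreasing, and $\phi(w_i)\le v_i\le\psi(w_i)$ for all $i$. Hence
\[
\phi(w_o)=F(\phi\circ w)\le F(v)\le F(\psi\circ w)=\psi(w_o).
\]
By (i), $\phi(w_o)\ge v_o-2$ and $\psi(w_o)\le v_o+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:GTS}}
\begin{proof}
Round $t$ removes $\lceil m_t/10\rceil<m_t/2$ items. So $1\le k_t\le m_t$ holds throughout, $m_{t+1}\le0.9m_t$, and $T=O(\log n)$.

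\textbf{Proof of the correctness.} Let $u_t:=v(R_t,k_t)$, so that $u_1=v^*$. Let $\gamma_t$ be the $h_t$-th largest true value in the list $P_t$ if round $t$ is upper, and the $h_t$-th smallest if it is lower.

\textbf{Step 1} shows that, given the past, an upper round satisfies the following with probability at least $1-2n^{-c-1}$:
\begin{equation}\label{E:round}
u_{t+1}\ge u_t,\qquad\gamma_t\ge u_t,\qquad\text{and}\qquad\big(u_{t+1}=u_t\ \text{ or }\ \gamma_t\le u_t+1\big).
\end{equation}
Rank the items of $R_t$ by decreasing value, with ties broken by index. At least $k_t-|D|=k_{t+1}$ of the first $k_t$ items remain in $R_{t+1}$. Hence $u_{t+1}\ge u_t$ always holds.

By Hoeffding's inequality, the following two statements hold except with probability $2e^{-2s\eta^2}\le n^{-c-1}$. At least $s(k_t/m_t-\eta)\ge h_t$ entries of $P_t$ have rank at most $k_t$. At most $s(k_t/m_t-3\eta)<h_t$ entries have rank at most $k_t-4\eta m_t$. Then $\gamma_t$ is the value of an item whose rank lies in $(k_t-4\eta m_t,\,k_t]$. In particular, $\gamma_t\ge u_t$.

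Let $L$ be the set of items of rank at least $k_t$, let $H$ be the set of items of $R_t$ of value greater than $u_t+1$, and let $M:=R_t\setminus(H\cup L)$. The items of $M$ occupy the ranks $k_t-|M|,\dots,k_t-1$, and their values are at most $u_t+1$.

Case 1: $|M|>4\eta m_t$. The item that defines $\gamma_t$ is in $M$ or has rank $k_t$. Hence $\gamma_t\le u_t+1$.

Case 2: $|M|\le4\eta m_t$. Then $|H|=k_t-1-|M|\ge m_t/3$, and Lemma~\ref{L:GS} applies. Except with probability $n^{-c-1}$, all items of $D$ have rank less than $k_t$. Hence $u_{t+1}=u_t$.

This proves \eqref{E:round}. A lower round satisfies the mirror of \eqref{E:round} with the same probability. As $2Tn^{-c-1}\le n^{-c}$, we may assume that these statements hold in all rounds.

\textbf{Step 2} shows that the errors of the rounds do not add up. Define $f_T:=u_T$ and
\[
f_t:=\begin{cases}\min\{\gamma_t,f_{t+1}\}&\text{if round $t$ is upper,}\\ \max\{\gamma_t,f_{t+1}\}&\text{if round $t$ is lower.}\end{cases}
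\]
We prove $|f_t-u_t|\le1$ by downward induction. This is clear for $t=T$. Let round $t$ be upper. We have $\gamma_t\ge u_t$ and $f_{t+1}\ge u_{t+1}-1\ge u_t-1$, so $f_t\ge u_t-1$. If $u_{t+1}=u_t$, then $f_t\le f_{t+1}\le u_t+1$. Otherwise \eqref{E:round} gives $f_t\le\gamma_t\le u_t+1$. Lower rounds are symmetric.

\textbf{Step 3} bounds the error of the output. By construction, $f_1=F(v)$ for a rank formula $F$ on $Z$. The last part of GTS evaluates this same formula on the positions $w$, so its output satisfies $w_o=F(w)$. By Lemma~\ref{L:RR},
\[
|v_o-v^*|\le|v_o-f_1|+|f_1-u_1|\le2+1=3.
\]

\textbf{Proof of the sample complexity.} The calls of GS make $\sum_tO(m_t)=O(n)$ comparisons. The round robin makes at most $|Z|^2\le(Ts)^2=O(n^{4/5}\log^2n)$ comparisons. There are no others.
\end{proof}

\subsection{Proof of Theorem~\ref{T:CPS}}
\begin{proof}
Here $v^*$ is the original target value, while $R$ and $k$ are the current set and rank. By symmetry, it suffices to analyze a round with $k\ge(m+1)/2$.

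\textbf{Proof of the sample complexity.} Since $m\ge10\ell$, we have $9m/40\le|Z|\le m/4$, and then $m/16\le|D|\le m/8$. Hence a round that does not return has $|E|\ge m/20$. Each round makes $O(m\ell)$ comparisons, so all rounds together make $O(n\ell)$. The last round robin makes at most $10\ell n$.

We also check that the new rank is valid, that is, $|E|\le k-1$. If the largest set $W_p$ has size at least $m/20$, then $E$ is this set, and its size is below $k$ because the round did not return. Otherwise $|E|<m/10$ if $D$ is not added, and $|E|<m/20+m/8$ if it is. Both bounds are less than $k$.

\textbf{Proof of the correctness.} Call an item \textit{too high} if its value exceeds $v^*+2$, and \textit{too low} if its value is below $v^*-2$. We maintain two invariants, which hold initially and are exchanged by the mirror:
\begin{itemize}
\item[(I1)] $R$ has no item that is too high, or $v(R,k)\le v^*$.
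\item[(I2)] $R$ has no item that is too low, or $v(R,k)\ge v^*$.
\end{itemize}
The output of the last round robin lies in $R$ and is within $2$ of $v(R,k)$ by Lemma~\ref{L:RR}. So the invariants imply that it has error at most $2$. Now assume that they hold at the start of a round.

\textbf{Step 1} shows that no item of $Z$ is too low. By (I2), we may assume $v(R,k)\ge v^*$. Then at least half of $R$ has value at least $v^*$. A given group has at least $\ell/4$ such items, except with probability $e^{-\ell/8}$. By Lemma~\ref{L:RR}(i), they precede every item of the group that is too low, so no such item enters $Z$.

\textbf{Step 2} shows that
\begin{equation}\label{E:dich}
\text{some pivot has value at most $v^*+1$, or every item of $D$ has value above $v^*$.}
\end{equation}
Condition on $Z$, and let $\alpha$ be the fraction of its items with value at most $v^*+1$. If $\alpha\ge1/8$, the first alternative holds except with probability $e^{-\ell/8}$.

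If $\alpha<1/8$, a given group in $Z$ has fewer than $\ell/4$ such items, except with probability $e^{-\ell/32}$. An item of value at most $v^*$ can beat only such items, so it has fewer than $\ell/4$ wins in its group. On the other hand, the last $\ell/2+1$ items of a group have $\ell/4$ wins on average among themselves, so each of the first $\ell/2$ items has at least $\ell/4$ wins. The second alternative follows.

Steps 1 and 2 exclude at most $n$ events per round, each of conditional probability at most $e^{-\ell/32}\le\delta/n^2$. There are at most $n$ rounds. So with probability at least $1-\delta$, none of these events occurs, which we now assume.

\textbf{Step 3} treats a round that returns a pivot $p$. By Step 1, $p$ is not too low. All of the at least $k$ items of $W_p$ have value at least $v_p-1$, so $v_p\le v(R,k)+1$. As $p\in R$, (I1) shows that $p$ is not too high.

\textbf{Step 4} treats a round that removes $E$. At least $k-|E|$ of the best $k$ items remain, so $v(R,k)$ does not decrease, and (I2) is preserved. For (I1), we may assume that $R$ contains an item that is too high. Then at most $k-1$ values in $R$ exceed $v^*$.

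Case 1: some set $W_p$ added to $E$ has $v_p\le v^*+1$. Every item of $R$ that is too high beat $p$ and is removed. So (I1) holds afterwards.

Case 2: every set $W_p$ added to $E$ has $v_p>v^*+1$. All items of these sets have value above $v^*$. If $D$ is added, then the sets of all pivots were added, and \eqref{E:dich} shows that the items of $D$ have value above $v^*$ as well. So at most $k-|E|-1$ of the remaining values exceed $v^*$, and (I1) holds afterwards.
\end{proof}

\subsection{Proof of Theorem~\ref{T:SQS}}
\begin{proof}
\textbf{Proof of the sample complexity.} The virtual items keep the pointer $a$ in $\{0,\dots,s+1\}$. An item with label $e\in\{0,\dots,s\}$ either beat $p_e$ and moved the pointer up, or lost to $p_{e+1}$ and moved it down. For fixed $e$, these two kinds of steps alternate, so their numbers differ by at most one.

At least $(m-s)/2$ items have a label $e\ge\theta$. Hence at least $(m-s)/4-(s+1)/2$ items beat some $p_e$ with $e\ge\theta$ in the walk. None of them is placed in $S_{down}$: those with $e>\theta$ go to $S_{up}$, and those with $e=\theta$ keep their win against $p_\theta$. Since $s=o(m)$, we get $|S_{down}|\le0.9m$. In the same way, the downward steps with labels at most $\theta$ give $|S_{up}|\le0.9m$. If the middle pile is larger than $0.9m$, it is split into two piles of size at most $0.9m$.

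Thus $|R|$ is multiplied by at most $0.9$ in each round, and there are $O(\log n)$ rounds. A round makes $O(m+s^2)$ comparisons, and the last round robin makes at most $n$. The total is $O(n+n^{4/5}\log n)=O(n)$.

\textbf{Proof of the correctness.} We show that in each round, with conditional probability at least $1-2n^{-c-1}$,
\begin{equation}\label{E:piles}
v_i\ge v_j-7\quad\text{whenever the pile of $i$ precedes the pile of $j$.}
\end{equation}

\textbf{Step 1} treats the three original piles. Let $i\in S_{up}$ and $j\notin S_{up}$. There are real pivots $p_a$ and $p_b$ with $a\ge\theta+1\ge b$ such that $i$ equals or beat $p_a$, and $j$ equals or lost to $p_b$. By Lemma~\ref{L:RR}(i),
\[
v_i\ge v_{p_a}-1\ge v_{p_b}-3\ge v_j-4.
\]
For $i\in S_{mid}$ and $j\in S_{down}$, the same argument applies with $a=\theta\ge b$.

\textbf{Step 2} treats the split of $S_{mid}$. Intervals of values define at most $m^2$ distinct subsets of $R$. By Hoeffding's inequality, except with probability $2m^2e^{-2s\eta^2}\le n^{-c-1}$, every interval contains fractions of $R$ and of the sample that differ by at most $\eta$. Assume this.

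Suppose that $|S_{mid}|>0.9m$, and by symmetry that $\theta\le s/2$. Put $x:=v_{p_\theta}$, which may be $-\infty$, and $y:=v_{p_{\theta+1}}$. All values in $S_{mid}$ lie in $[x-1,y+1]$.

Case 1: $x\ge y-5$. Any two values in $S_{mid}$ differ by at most $7$, so every split satisfies \eqref{E:piles}.

Case 2: $x<y-5$. By Lemma~\ref{L:RR}(i), the items $p_1,\dots,p_\theta$ have values at most $x+2<y-3$, and $p_{\theta+1},\dots,p_s$ have values at least $y-2$. Partition $S_{mid}$ into $L$, $M$ and $H$ according to the intervals $(-\infty,y-3)$, $[y-3,y-2)$ and $[y-2,\infty)$. The second interval contains no sampled item, and the third contains at least half of the sample. Hence
\[
|M|\le\eta m\le4\eta|S_{mid}|,\qquad|H|\ge(1/2-\eta-0.1)m\ge|S_{mid}|/3.
\]
This partition is determined before GS is called, and $|S_{mid}|\ge n^{2/5}$. By Lemma~\ref{L:GS}, except with probability $n^{-c-1}$, all values in $D$ are at least $y-3$. All values in $S_{mid}$ are at most $y+1$, so \eqref{E:piles} holds.

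\textbf{Step 3} concludes. By the union bound, \eqref{E:piles} holds in all $O(\log n)$ rounds with probability at least $1-n^{-c}$. The sum $|U|+k$ never changes, so the output has the required size. Let $i$ be returned and $j$ not. If both reach the last round robin, then $v_i\ge v_j-2$ by Lemma~\ref{L:RR}(i). Otherwise, in some round the pile of $i$ precedes the pile of $j$, and \eqref{E:piles} gives $v_i\ge v_j-7$.
\end{proof}

\end{document}
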